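# Locally Tight Policy Regret Bounds for Improving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an improving bandit, each of $n$ arms pays a reward that grows with the number of times it has been pulled. For concave rewards, Heidari, Kearns and Roth bounded the policy regret by $n\tau(T)$, where $\tau(T)$ is the time needed to single out the best arm, and gave one family of instances on which this is tight. Later bounds are also tight only on particular families. We give a deterministic algorithm that keeps the $n\tau(T)$ guarantee and matches a local minimax lower bound at *every* instance, up to a universal constant. The lower bound holds for randomized algorithms that are given a slightly lowered copy of the instance and are told the truth as soon as a reward contradicts that copy. This result does not need concavity. For concave rewards, the algorithm is also within a factor $O(n)$ of a lower bound that uses an exact copy and only two candidate instances, and we show that this factor is optimal.

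## 1 Introduction

In the improving multi-armed bandit problem, a decision maker divides $T$ trials among $n$ arms, each of which gets better with use. The arms may be workers who learn a task by repeating it, or models that improve with training. Because today's choice changes tomorrow's rewards, performance is measured by *policy regret* [Arora *et al.*, 2012], the shortfall relative to the best sequence of pulls.

The main theorem of [Heidari *et al.*, 2016] concerns bounded, increasing and concave reward curves. Their algorithm pulls the arms in turn, and drops an arm once its optimistic estimate falls below another arm's pessimistic estimate. If this takes $\tau(T)$ rounds, the policy regret is at most $n\tau(T)$, and on a certain family of instances every algorithm loses $\Omega(n\tau(T))$. A bound that is tight on one family can, however, be very loose elsewhere.

**Example 1** *Let $f_1(t)=t/(t+1)$ and $f_2(t)=f_1(t)/2$. Then $\tau(T)$ and the regret of the elimination algorithm are both $\Theta(T^{1/3})$. The noise-free versions of the later algorithms R-ed-UCB [Metelli et al., 2022] and CURE-UCB [Song et al., 2026] have regret $\Omega(\sqrt T)$. The algorithm of this paper has regret $O(\sqrt{\log T})$. (See Section 4.2.)*

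We seek an algorithm whose regret is matched by a lower bound at each instance $f$. No lower bound can concern $f$ alone, since an algorithm may have the best arm of $f$ built in. We therefore use local lower bounds. A competing algorithm receives a *forecast* of all the curves and a short list of candidates for the truth. It is told the truth the moment a reward departs from the forecast. It can thus be blamed only for decisions made while everything it had seen agreed with the forecast.

Section 2 makes this precise. In Section 3 we present our algorithm and show that its regret $R$ never exceeds $n\tau(T)$. We also show that for every $x<R/8$, there is a forecast, obtained by capping each curve of $f$ at a loss of at most $x$, under which every competitor loses $x/4$ on some candidate. In Section 4 we show that for concave curves the forecast can be $f$ itself, with only two candidates, at the price of a factor $\Theta(n)$ that no algorithm can avoid.

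### 1.1 Related Work

Besides [Heidari *et al.*, 2016], the closest results are those of [Metelli *et al.*, 2022]. For noise-free concave curves and every $\alpha\in[0,1]$, they bound the regret of R-ed-UCB by

$$2n+nT^\alpha\,\Upsilon(\lceil T/n\rceil,\alpha),\qquad \Upsilon(M,\alpha)=\sum_{l=1}^{M-1}\max_k\,(f_k(l+1)-f_k(l))^\alpha. \tag{1}$$

[Fiandri *et al.*, 2024] prove lower bounds in terms of $\Upsilon$ on specially constructed two-armed instances. [Song *et al.*, 2026] obtain a bound of the same type for the horizon-aware CURE-UCB, and show that it dominates R-ed-UCB on curves that are linear and then flat. These papers also treat stochastic rewards, which we do not. Our algorithm satisfies (1) up to a factor of 2. In the other direction, the elimination algorithm, R-ed-UCB and CURE-UCB all miss both of our local guarantees by a factor polynomial in $T$.

[Lindner *et al.*, 2021] extend asymptotic sublinear regret to single-peaked curves. Another line of work studies the worst-case ratio between the optimal and the collected reward [Patil *et al.*, 2023; Blum and Ravichandran, 2025; Blum *et al.*, 2025; Li, 2026]. That ratio does not determine the regret on a given instance.

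Several of our ingredients are borrowed. The two estimates, and the device of hiding a good arm among arms that flatten, come from [Heidari *et al.*, 2016]. Optimistic selection is used by Lindner *et al.*, Metelli *et al.*, Patil *et al.* and Song *et al.* Our rule for committing follows the rent-or-buy principle [Karlin *et al.*, 1988], which [Banerjee *et al.*, 2024] apply to online learning. Local minimax benchmarks for individual functions appear in [Cai and Low, 2015; Zhu *et al.*, 2016], and [Wang *et al.*, 2018] use a neighborhood whose radius is comparable to the risk. The question of the best ratio to an instance-wise benchmark follows [Fagin *et al.*, 2003].

## 2 Model and Preliminaries

There are $n\ge2$ arms and a known horizon $T$. The $t$th pull of arm $k$ pays $f_k(t)\in[0,1]$, where $f_k$ is nondecreasing. We set $f_k(0)=0$, write $F_k(t)=\sum_{s\le t}f_k(s)$, and call $F_k(T)$ the *total* of the curve. Capital letters denote the same sums for other instances. Let $\mathrm{OPT}(f)$ be the largest reward obtainable from $f=(f_1,\dots,f_n)$ in $T$ pulls. The policy regret of an algorithm is $\mathrm{OPT}(f)$ minus its expected reward. When $f$ is clear we write $\mathrm{OPT}$, and we put $\mu=\mathrm{OPT}/T$.

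The decision maker knows only that $f_k\in\mathcal C_k$, where $\mathcal C_k\subseteq[0,1]^T$ is a closed set of nondecreasing curves. We assume that $\mathcal C_k$ is *closed under capping*: if $u\in\mathcal C_k$ and $c\ge0$, then $\min\{u,c\}\in\mathcal C_k$. Examples are the concave curves, the curves with increments at most $\gamma$, and all nondecreasing curves. Every instance below lies in $\mathcal C_1\times\dots\times\mathcal C_n$.

If a curve has total at least $V\ge0$, then by continuity some cap $c\ge V/T$ gives it total exactly $V$. We call this *trimming the curve to $V$*. It leaves all rewards of size at most $V/T$ unchanged. An *$x$-trimming* of $f$ is an instance obtained by capping curves of $f$ so that each total drops by at most $x$.

After $m$ pulls of arm $k$, its *pessimistic estimate* is
$$q_k(m)=F_k(m)+(T-m)f_k(m).$$
Its *optimistic estimate* $p_k(m)$ is the largest total of a curve in $\mathcal C_k$ that agrees with $f_k$ on the first $m$ pulls. Thus $q_k$ is nondecreasing, $p_k$ is nonincreasing, and $q_k(m)\le F_k(T)\le p_k(m)$. Fix an arm $k^*$ with the largest total. For $k\ne k^*$, let $\tau_k$ be the least $t\ge1$ with $q_{k^*}(t)>p_k(t)$, or $T$ if there is none. Let $\tau(T)=\max_{k\ne k^*}\tau_k$.

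For concave curves these are the definitions of [Heidari *et al.*, 2016]. Our convention $f_k(0)=0$ preserves concavity, and it can change $\tau_k$ only from 1 to 2.

We now define the local lower bounds. Let $h$ be an instance, called the *forecast*, and let $\mathcal G$ be a set of at most $n$ instances, called the *candidates*. An *informed algorithm* knows $h$ and $\mathcal G$, may randomize, and faces some $g\in\mathcal G$. The first time it receives a reward different from the one $h$ would have paid, it is told $g$. Every ordinary algorithm is a special case.

**Definition 1** *For $x>0$, the pair $(h,\mathcal G)$ is an* $x$-trap *if $\mathrm{OPT}(g)\le\mathrm{OPT}(h)+x$ for all $g\in\mathcal G$, and every informed algorithm has policy regret at least $x/4$ on some $g\in\mathcal G$. Let*

$$\rho(f)=\inf\{x>0:\text{ no $x$-trap has an $x$-trimming of $f$ as its forecast}\},$$
$$\lambda(f)=\inf\{x>0:\text{ no $x$-trap with two candidates has $f$ as its forecast}\}.$$

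The condition on $\mathrm{OPT}(g)$ prevents a candidate from inflating the regret by being worth much more than $f$. Clearly $\lambda(f)\le\rho(f)$. By definition, a trap of the corresponding kind exists for *every* positive $x$ below each of these values.

Once its random bits are fixed, an informed algorithm has a *plan*: the sequence of $T$ pulls it makes as long as the rewards agree with $h$. (If all candidates become inconsistent with these rewards, extend the plan arbitrarily.) On a candidate $g$, it follows the plan up to and including the first pull on which $g$ and $h$ differ. Our lower bounds analyze a fixed plan and then average over the random bits.

## 3 Increasing Reward Functions

### 3.1 The Offline Setting

For a level $V\ge0$, define the *deficit* of arm $k$ after $t$ pulls, and its largest deficit, by
$$D_k^V(t)=\frac{tV}{T}-F_k(t),\qquad d_k^V=\max_{0\le t\le T}D_k^V(t)=\sum_{t=1}^T\Big(\frac VT-f_k(t)\Big)^+.$$
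The deficit is concave in $t$. Raising $V$ by $\delta$ raises it by an amount between $0$ and $\delta$. We abbreviate $D_k^{\mathrm{OPT}}$ to $D_k$.

The first statement below is Proposition 1 of [Heidari *et al.*, 2016]. The second is an exact form of a decomposition in [Fiandri *et al.*, 2024].

**Proposition 1** *We have $\mathrm{OPT}=\max_kF_k(T)$. A policy that pulls arm $k$ exactly $M_k$ times has regret $\sum_kD_k(M_k)$, and*
$$D_k(M_k)\ge M_k(\mathrm{OPT}-F_k(T))/T\ge0.$$

**Proof** Monotonicity gives $F_k(M_k)\le M_kF_k(T)/T$. All the claims follow because $\sum_kM_k=T$. ∎

### 3.2 The Online Setting

Our algorithm pulls the arm with the largest optimistic estimate. Let $U$ be that estimate and let $L$ be the largest pessimistic estimate, so that $L\le\mathrm{OPT}\le U$. Further exploration can discover an arm that is better than $L$ by at most $U-L$. The algorithm stops exploring when some arm has already run up a deficit of that size at level $L$.

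> **Algorithm 1** Optimism with commitment ($\mathcal A$)
>
> Set $N_k=0$ for all $k$.
> **while** time remains **do**
>   $U=\max_kp_k(N_k)$; $\;L=\max_kq_k(N_k)$.
>   **if** $U-L\le\max_kD_k^L(N_k)$ **then**
>     *Commit:* give all remaining pulls to an arm $j$ with $q_j(N_j)=L$, and stop.
>   **else**
>     *Explore:* pull an arm $k$ with $p_k(N_k)=U$, and increase $N_k$ by one.
> **end while**

Ties are broken in any fixed way. Let $R$ denote the policy regret of $\mathcal A$ on $f$.

**Theorem 1** *For all classes $\mathcal C_1,\dots,\mathcal C_n$ as in Section 2, and every instance $f$,*
$$R\le\min\{\,n\tau(T),\;8\rho(f)\,\}.$$

For the second bound, we show that each of three sources of regret produces a trap:

1. Much is lost on one arm. Then a competitor must decide whether to invest in that arm before knowing if it will flatten.
2. Much is lost on the remaining arms together. Then a good arm can be hidden among them.
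3. Little is lost directly, but exploration takes away the last and most valuable pulls of the best arm. Then a competitor must give up those pulls too.

From now on, $N_k$ denotes the final number of exploratory pulls of arm $k$. We put
$$w_k=D_k(N_k),\quad a\in\arg\max_kw_k,\quad Z=\sum_{k\ne a}w_k,\quad B=\max_{k\ne a}F_k(T),\quad \Gamma=\mathrm{OPT}-B.$$

**Lemma 1** *If $N_k\ge1$, then $p_k(N_k-1)\ge\mathrm{OPT}$. If $\mathcal A$ commits to arm $j$, then at that moment $L\le F_j(T)$ and*
$$\mathrm{OPT}-F_j(T)\le\mathrm{OPT}-L\le\max_kD_k^L(N_k),\qquad D_k^L(N_k)\le w_k. \tag{2}$$
*In all cases $R\le Z+2w_a$.*

**Proof** An arm is explored only when its estimate equals $U\ge\mathrm{OPT}$. The inequalities in (2) follow from the commitment rule and $L\le F_j(T)\le\mathrm{OPT}\le U$.

If $\mathcal A$ never commits, then $R=Z+w_a$. Otherwise each pull after the commitment pays at least $f_j(N_j)\ge L/T$. These pulls add at most $\mathrm{OPT}-L\le w_a$ to the regret. ∎

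The next lemma builds traps with two candidates. Given $x$, let $\theta_k^V$ be the least $t$ with $D_k^V(t)\ge x$. It is finite exactly when $d_k^V\ge x$.

**Lemma 2** *Let $h$ be any instance, and compute $D$, $\theta$ and $p$ for $h$. In each of the following cases, $h$ is the forecast of an $x$-trap with two candidates.*

*(i) For some $V\le\mathrm{OPT}(h)+x$, every $\theta_k^V$ is finite, and two distinct arms $k$ satisfy $p_k(\theta_k^V-1)\ge V$.*

*(ii) For some arm $i$ and $V=\max_{k\ne i}H_k(T)$, the time $\theta_i^V$ is finite and $p_i(\theta_i^V-1)\ge V+x$.*

**Proof** Write $\theta_k=\theta_k^V$. If $\theta_k$ is finite, its minimality gives $h_k(\theta_k)<V/T$. Call $\min\{h_k,h_k(\theta_k)\}$ the *low curve* of arm $k$. Its deficit at level $V$ is at least $x$ from pull $\theta_k$ onward. In particular, its total is at most $V-x$.

If $p_k(\theta_k-1)\ge W\ge V$, take a curve attaining this estimate and trim it to $W$. Call the result a *high curve* of total $W$. Both the low and the high curve agree with $h_k$ on the first $\theta_k-1$ pulls.

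(i) For each of the two arms, form a candidate in which that arm has a high curve of total $V$ and all other arms have low curves. Both candidates have optimum $V$. Suppose the plan pulls some arm $k$ for the $\theta_k$th time, and consider the first such pull. It is made on both candidates, and arm $k$ is low in at least one of them. By Proposition 1, the regret there is at least $x$. If there is no such pull, the algorithm earns what its plan would earn with all curves low, which is at most $V-x$.

(ii) Form two candidates from $h$ by giving arm $i$ either its low curve or a high curve of total $V+x$. Their optima are $V$ and $V+x$. If the plan pulls arm $i$ at least $\theta_i$ times, the regret on the first is at least $x$. Otherwise the algorithm earns the same amount on both. That amount is at most $V$, so the regret on the second is at least $x$.

In both cases the two regrets sum to at least $x$ for every plan. Hence one of the two expected regrets is at least $x/2$. ∎

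**Lemma 3** *If $0<x<\mathrm{OPT}$ and $Z\ge2x$, then some $x$-trimming of $f$ is the forecast of an $x$-trap.*

**Proof** Obtain $h$ by trimming to $\mathrm{OPT}-x$ every curve whose total is larger. Let $t_k$ be the number of $t\in\{1,\dots,N_k\}$ with $f_k(t)\le\mu-x/T$. Then $h_k$ agrees with $f_k$ on the first $t_k$ pulls, and
$$v_k:=D_k(t_k)\ge w_k-N_kx/T.$$
Consequently $\sum_{k\ne i}v_k\ge Z-x\ge x$ for every arm $i$.

It follows that $\sum_k\min\{v_k,x/2\}\ge x$. This is clear if two of the $v_k$ are at least $x/2$. Otherwise apply the previous inequality with $v_i$ the largest. We can therefore choose weights
$$0\le y_k\le\min\{v_k,x/2\},\qquad \sum_ky_k=x.$$

For each $k$ with $y_k>0$ we have $t_k\ge1$, and $p_k(t_k-1)\ge\mathrm{OPT}$ by Lemma 1. Take a curve attaining this estimate, trim it to $\mathrm{OPT}$, and substitute it for $h_k$. The resulting candidate $g^k$ has optimum $\mathrm{OPT}=\mathrm{OPT}(h)+x$. It agrees with $h$ on the first $t_k-1$ pulls of arm $k$ and on all other arms.

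Fix a plan. Order the arms of positive weight by the time of their $t_k$th pull, putting those that never receive it last. Write $\prec$ for this order. We claim that the regret on $g^k$ is at least $\sum_{i\prec k}y_i$.

If arm $k$ never receives its $t_k$th pull, the reward is at most $\mathrm{OPT}(h)$, so the regret is at least $x$. Otherwise every $i\prec k$ receives $M_i\ge t_i$ pulls on $g^k$. Its term $M_i\mu-H_i(M_i)$ in Proposition 1 is concave in $M_i$, equals $v_i$ at $t_i$, and is at least $x$ at $T$. The term is therefore at least $y_i$, which proves the claim.

Now draw $g^k$ with probability $y_k/x$. The average regret is at least
$$\frac1x\sum_{i\prec k}y_iy_k=\frac{x^2-\sum_ky_k^2}{2x}\ge\frac x4. \qquad ∎$$

**Proof of Theorem 1** We begin with the bound $n\tau(T)$, for which we may assume $\tau(T)<T$. For $k\ne k^*$ we have $p_k(\tau_k)<\mathrm{OPT}$, so $N_k\le\tau_k$ by Lemma 1. If $\mathcal A$ commits to $k^*$ or never commits, then $R\le\sum_{k\ne k^*}N_k\le(n-1)\tau(T)$.

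If it commits to $j\ne k^*$, then
$$q_{k^*}(N_{k^*})\le L\le F_j(T)\le p_j(\tau_j)<q_{k^*}(\tau_j).$$
Thus $N_{k^*}<\tau_j$, and every $N_k$ is at most $\tau(T)$. By (2), $\mathrm{OPT}-F_j(T)\le\tau(T)$. Hence
$$R\le\mathrm{OPT}-F_j(T)+\sum_{k\ne j}N_k\le n\tau(T).$$

For the second bound, fix $x$ such that no $x$-trimming of $f$ is the forecast of an $x$-trap. We show that $R\le8x$. We may assume $x<\mathrm{OPT}$, and then Lemma 3 gives $Z<2x$.

Let $B'=\min\{B,\mathrm{OPT}-x\}$. Keep arm $a$ as it is, and trim to $B'$ every other curve whose total is larger. This is an $x$-trimming of $f$. If $D_a^{B'}(N_a)\ge x$, then $\theta_a^{B'}\le N_a$ and $p_a(\theta_a^{B'}-1)\ge\mathrm{OPT}\ge B'+x$, so Lemma 2(ii) gives a trap. Therefore
$$D_a^{B'}(N_a)<x,\qquad w_a<x+\max\{x,\Gamma\}. \tag{3}$$
If $\Gamma\le2x$, Lemma 1 now yields $R\le Z+2w_a<8x$.

Suppose instead that $\Gamma>2x$. Then $a$ is the unique optimal arm and $B'=B$. The algorithm cannot commit to an arm $j\ne a$. Indeed, we would have $L\le B$, and (2) would give $D_k^L(N_k)\ge\Gamma$ for some $k$. This contradicts (3) if $k=a$, and $Z<2x$ otherwise. So with $m=\sum_{k\ne a}N_k$,
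$$R=Z+D_a(T-m).$$
It suffices to prove that $D_a(T-m)<2x$.

Assume not, so that $m\ge1$. Obtain $h$ from $f$ by trimming arm $a$ to $\mathrm{OPT}-x$. For each $k\ne a$ with $N_k\ge1$, take a curve attaining $p_k(N_k-1)$, trim it to $\mathrm{OPT}$, and substitute it for $h_k$ to get $g^k$. The trimmed curve still agrees with $f_k$ on the first $N_k-1$ pulls, because a cap below $f_k(N_k-1)$ would leave a total of at most $F_k(T)<\mathrm{OPT}$. The forecast is $h$, and the candidates are $h$ and the $g^k$.

Let $\pi_k$ be the probability that the plan of an informed algorithm pulls arm $k$ at least $N_k$ times. Its regret on $g^k$ is at least $(1-\pi_k)x$. On $h$, Proposition 1 and $\Gamma>2x$ show that a plan giving $y$ pulls to arms other than $a$ has regret at least
$$\psi(y)=\frac{(T-y)(\mathrm{OPT}-x)}{T}-H_a(T-y)+\frac{yx}{T}.$$
This function is concave, with $\psi(0)=0$, $\psi(T)=x$ and $\psi(m)\ge D_a(T-m)-x\ge x$. Hence $\psi(y)\ge x\min\{y/m,1\}$, and the expected regret on $h$ is at least $x\sum_{k\ne a}\pi_kN_k/m$.

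If some $\pi_k<1/2$, the regret on $g^k$ is at least $x/2$. Otherwise the regret on $h$ is at least $x/2$. We have built an $x$-trap, a contradiction. ∎

Theorem 1 does not promise small regret for arbitrary increasing curves, where linear regret can be unavoidable [Metelli *et al.*, 2022]. It says that $\mathcal A$ has large regret only at instances near which every algorithm does.

## 4 Concave Reward Functions

### 4.1 The Online Setting

In this section every $\mathcal C_k$ is the class of [Heidari *et al.*, 2016]: the increments $\Delta_k(t)=f_k(t)-f_k(t-1)$ are nonincreasing. With $\Delta_k(0)=1$, the estimate $p_k(m)$ is attained by continuing the curve as
$$\min\{1,\;f_k(m)+(t-m)\Delta_k(m)\},\qquad t>m. \tag{4}$$

Trimming can make an instance harder than it is, so that $\rho(f)$ is much larger than $\lambda(f)$. Example 2 below shows this. We now compete with $\lambda(f)$, for which the forecast is exact.

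**Theorem 2** *For every instance $f$ with concave reward curves,*
$$R\le162\,(n-1)\,\lambda(f),\qquad\text{and}\qquad\lambda(f)\le4\tau(T).$$
*Moreover, the dependence on $n$ is optimal. For any $T\ge8n$ and any randomized algorithm, there is a concave instance with $\lambda(f)>0$ on which its policy regret is at least $\frac3{128}(n-1)\lambda(f)$.*

We first show that two arms with large deficits create a trap, which bounds $Z$. We then show that if the remaining arm $a$ has a large deficit, it is clearly the best arm and $R$ is a constant multiple of $Z$. Concavity enters through the following lemma.

**Lemma 4** *For every arm $k$:*

*(i) if $p_k(m)\le V\le T$, then $\min\{V-q_k(m),\,T-V\}\le13\,d_k^V$;*

*(ii) if $V=F_k(T)$, then $Tf_k(T)-V\le4\,d_k^V$.*

**Proof** Write $v=V/T$ and $d=d_k^V$.

(i) If $m=0$ then $V=T$, so assume $m\ge1$. Let $u\ge f_k$ be the curve continued as in (4). We have $\sum_t(v-u(t))^+\le d$ and $\sum_t(u(t)-v)\le0$, so $\sum_t|u(t)-v|\le2d$. Put $\delta=v-f_k(m)$ and $\eta=\min\{\delta,1-v\}$. Since
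$$V-q_k(m)=D_k^V(m)+(T-m)\delta\le d+T\delta^+,$$
it is enough to show that $\eta T\le12d$. We may assume $\eta>0$.

Let $I$ be the interval of those $t\in\{1,\dots,T\}$ with $|u(t)-v|<\eta/3$. On $I$ we have $f_k(m)<u(t)<1$, so $t>m$ and $u$ is linear with slope $\Delta=\Delta_k(m)$. If $I$ is nonempty and starts at $t_0$, then
$$(|I|-1)\Delta<2\eta/3<u(t_0)-f_k(m)=(t_0-m)\Delta.$$
Thus $|I|\le t_0-m\le t_0-1\le T-|I|$. At least $T/2$ indices therefore lie outside $I$, and $2d\ge\eta T/6$.

(ii) We may assume $T>1$. Interpolate $f_k$ linearly and let $c=(T+1)/2$. Jensen's inequality gives $f_k(c)\ge v$. By concavity, for $t\ge c$,
$$f_k(t)-v\ge(f_k(T)-v)\frac{t-c}{T-c}.$$
Sum this over the integers $t\in[c,T]$. Since $\sum_t(f_k(t)-v)^+=d$ and $\sum_{c\le t\le T}(t-c)\ge(T^2-1)/8$, we get $d\ge(f_k(T)-v)(T+1)/4$. ∎

**Proof of Theorem 2** Fix $x$ such that $f$ is not the forecast of an $x$-trap with two candidates. We show that $R\le162(n-1)x$.

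First, $x>\mu$. To see this, take two candidates in which arm 1, respectively arm 2, always pays $\mu$ and all other arms pay zero. The first pull loses $\mu$ on at least one of them, so they form an $x$-trap whenever $x\le\mu$.

The algorithm explores at least once, because initially $U=T$ and $L=0$. Let $N_k^-,U^-,L^-$ be the values just before its last exploratory pull. It did not commit at that point, so
$$w_a-\mu\le D_a(N_a^-)\le D_a^{L^-}(N_a^-)+\mathrm{OPT}-L^-\le2(U^--L^-).$$
Since $U$ never increases, $p_k(N_k-1)\ge U^-$ whenever $N_k\ge1$. If $N_a\ge1$, this gives
$$w_a-\mu\le D_a(N_a-1)\le\sum_{t=1}^{N_a-1}(1-f_a(t))\le T-p_a(N_a-1)\le T-U^-.$$
If $N_a=0$, the resulting bound $w_a-\mu\le T-U^-$ is trivial. Every arm satisfies $p_k(N_k^-)\le U^-$ and $q_k(N_k^-)\le L^-$. Lemma 4(i) therefore implies
$$w_a<x+26\,d_k^{U^-}\qquad\text{for every arm }k. \tag{5}$$

*Step 1: $w_b\le27x$ for every $b\ne a$.* Otherwise $w_a\ge w_b>27x$ for some $b$. Let $V=\min\{U^-,\mathrm{OPT}+x\}$. Every arm has $d_k^V\ge x$, by (5) if $V=U^-$, and because $D_k^V(T)\ge x$ otherwise. For $k\in\{a,b\}$ we have $D_k^V(N_k)\ge w_k\ge x$. Hence $\theta_k^V\le N_k$ and $p_k(\theta_k^V-1)\ge U^-\ge V$. Lemma 2(i) gives a trap, a contradiction.

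Thus $Z\le27(n-1)x$. If $w_a\le53x$, then $R\le Z+106x\le133(n-1)x$ and we are done. So assume $w_a>53x$. By (5), $d_k^{U^-}>2x$ for every $k$.

*Step 2: $U^-\ge B+x$.* Otherwise $B>U^--x\ge\mathrm{OPT}-x$. Then $d_k^B>x$ for every $k$, and $D_a^B(N_a)\ge w_a-x\ge x$. Hence $p_a(\theta_a^B-1)\ge U^-\ge B$. Some arm $b\ne a$ has total $B$, so all its optimistic estimates are at least $B$. Lemma 2(i) with $V=B$ gives a trap, a contradiction.

*Step 3: $\Gamma>52x$ and $d_a^B<x$.* If $D_a^B(N_a)\ge x$, then $p_a(\theta_a^B-1)\ge U^-\ge B+x$, and Lemma 2(ii) gives a trap. So $D_a^B(N_a)<x$, and $\Gamma>w_a-x>52x$. In particular $a$ is the unique optimal arm, and all its optimistic estimates exceed $B+x$. By Lemma 2(ii) again, $\theta_a^B$ must be infinite. That is, $d_a^B<x$.

*Step 4: $R\le6Z$.* Committing to an arm $j\ne a$ would require $L\le B$ and $D_k^L(N_k)\ge\Gamma$ for some $k$, by (2). Steps 1 and 3 rule this out. So every arm $k\ne a$ receives exactly $N_k$ pulls, and
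$$R\le\sum_{k\ne a}\big(N_kf_a(T)-F_k(N_k)\big)=Z+(f_a(T)-\mu)\sum_{k\ne a}N_k.$$
By Lemma 4(ii) and Step 3,
$$T(f_a(T)-\mu)\le4(d_a^B+\Gamma)\le5\Gamma.$$
By Proposition 1, $w_k\ge N_k\Gamma/T$ for $k\ne a$. Hence $R\le6Z\le162(n-1)x$.

Next we show that $\lambda(f)\le4\tau(T)$. It suffices to give, for any two candidates, an informed algorithm with regret at most $\tau(T)$ on both. We may assume $\tau(T)<T$. If $k^*$ is optimal in both, pull it throughout. Otherwise some arm $k$ is better than $k^*$ in one candidate $g$. Since $q_{k^*}(\tau_k)>p_k(\tau_k)$, this candidate differs from $f$ within the first $\tau_k$ pulls of $k$ or of $k^*$. Pull that arm $\tau_k$ times. Either the truth is revealed or $g$ is excluded. Then play the best arm of the true instance.

For the lower bound we use the family of [Heidari *et al.*, 2016]. Fix an integer $1\le m\le T/(8n)$. In the instance $f^j$, arm $j$ pays $\min\{1,t/(2m)\}$ and every other arm pays $\min\{1/2,t/(2m)\}$. Here $\tau(T)\le m+1$, so $0<\mu\le\lambda(f^j)\le8m$. Also $\mu\ge7/8$, so by Proposition 1 the regret is at least $3/8$ times the number of pulls of arms other than $j$.

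Fix the random bits of an algorithm, and run it with all arms paying $\min\{1/2,t/(2m)\}$. Order the arms by the time of their $m$th pull, putting those that never receive it last. If $j$ is in position $i$, then on $f^j$ at least $(i-1)m$ pulls go to other arms. This also holds if $j$ never receives $m$ pulls, since $T-m\ge(n-1)m$. Averaging over $j$ and the random bits, the regret on some $f^j$ is at least
$$\frac{3m(n-1)}{16}\ge\frac3{128}(n-1)\lambda(f^j). \qquad ∎$$

### 4.2 Comparison with Earlier Bounds

The algorithm also retains the sublinearity theorem of [Heidari *et al.*, 2016], with an explicit rate, and the guarantee of [Metelli *et al.*, 2022] up to a factor of 2.

**Proposition 2** *For concave curves and every integer $0\le M\le T$,*
$$R\le2\sum_k\big(M+1+T(f_k(T)-f_k(M))\big).$$
*In particular, $R=o(T)$ for any fixed curves. Also, $R$ is at most twice the bound (1).*

**Proof** For $t\le N_k$, Lemma 1 and (4) give $\mu\le f_k(t)+T\Delta_k(t-1)$. Therefore
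$$R\le2\sum_kw_k\le2\sum_k\sum_{t=1}^{N_k}\min\{1,T\Delta_k(t-1)\}.$$
Bound the first $M+1$ terms of each inner sum by 1 and telescope the rest. This gives the first claim. Since bounded increasing curves converge, taking $M=\lfloor\sqrt T\rfloor$ gives sublinearity.

For the last claim, let $\phi(j)=\Upsilon(j+1,\alpha)$, which is concave and nondecreasing for $j\ge0$. The inner sum is at most $2+T^\alpha\phi((N_k-2)^+)$. An unpulled arm has optimistic estimate $T$. A pulled arm with that estimate always pays 1, which triggers commitment. So no arm is explored twice until all have been explored once, and $\sum_k(N_k-2)^+\le(T-n)^+$. By Jensen's inequality, $\sum_k\phi((N_k-2)^+)\le n\Upsilon(\lceil T/n\rceil,\alpha)$. ∎

We now verify Example 1, taking $T$ large. There $\Delta_2(m)=1/(2m(m+1))$, and for $m\ge1$,
$$T-\mathrm{OPT}\le\ln(T+1),\qquad T-p_2(m)=\Theta(\min\{m^2,T\}),\qquad T-q_1(m)=\Theta(T/m+\log m).$$
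Thus $\tau(T)=\Theta(T^{1/3})$. The regret of any policy is of the same order as its number of pulls of arm 2, so elimination loses $\Theta(T^{1/3})$.

For $\mathcal A$, Lemma 1 gives $N_2=O(\sqrt{\log T})$. It does not commit to arm 2, since by the proof of Theorem 1 that would require $\mathrm{OPT}-F_2(T)\le\tau(T)$. Hence $R=O(\sqrt{\log T})$.

At time $t$, the noise-free R-ed-UCB and CURE-UCB give an arm with $m$ pulls the indices $f_k(m)+(t-m)\Delta_k(m)$ and $f_k(m)+\frac12(T-t+2)\Delta_k(m)$, respectively. Suppose arm 2 received at most $\sqrt T/10$ pulls. Then throughout $T/3\le t\le T/2$ its index would exceed 2, while that of arm 1 would be below 2. This is a contradiction, so both algorithms lose $\Omega(\sqrt T)$.

On the other hand, $\lambda(f)\le\rho(f)\le5\ln T$ here. Let $x=5\ln T$ and let $h$ be any $x$-trimming of $f$. Choose $m=O(\sqrt{\log T})$ with $p_2(m)<\mathrm{OPT}-x\le H_1(T)$. Capping only lowers the curve (4), so this inequality also holds for $h_2$. Let an informed algorithm pull arm 2 for $m$ trials and then pull arm 1, switching to the best arm if it is told the truth.

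If it is never told, its regret is at most $m$. Otherwise its regret is at most the sum of $1-\text{reward}$ over the pulls made up to that moment. A concave curve that has become flat stays flat. So a first discrepancy at pull $s$ of arm 1 is possible only if $h_1=f_1$ on the first $s-2$ pulls. The regret is thus at most $m+2+\ln(T+1)<x/4$, and there is no $x$-trap. It follows that none of the three earlier algorithms has regret $O(\rho)$ or $O(n\lambda)$.

Our last example shows why the commitment rule is needed.

**Example 2** *Let $T\ge8$ be a multiple of 4, and let $f_1(t)=1/2$ and $f_2(t)=\min\{t,T/4\}/T$. Then $\mathrm{OPT}=T/2$, and $p_2(m)=(T+1)/2$ for $1\le m\le T/4$. So $\tau(T)>T/4$, and optimism without commitment loses at least $T/16$. The proof of Theorem 1 also applies to that variant, so $\rho(f)\ge T/128$.*

*However, $\lambda(f)\le12$. Two pulls of arm 1 and one of arm 2 either reveal the truth or show that arm 1 is within $1/2$ of optimal, so an informed algorithm loses at most 3. Algorithm $\mathcal A$ pulls each arm twice, commits to arm 1, and has regret $1-3/T$.*

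## 5 Future Directions

One deterministic algorithm retains the $n\tau(T)$ bound and is locally minimax optimal at every instance. Three questions remain.

- **Exact forecasts without concavity.** Theorem 2 relies on Lemma 4. We do not know whether regret $O(n\lambda(f))$ is attainable for every class that is closed under capping.
- **Sharp constants.** For concave curves and $T\ge8n$, the best ratio to $\lambda(f)$ lies between $\frac3{128}(n-1)$ and $162(n-1)$. We have not optimized either constant.
- **Noisy rewards.** Under noise, no single reward contradicts a forecast. It would be interesting to find the right analogue of a trap in that setting.
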